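# Identification from a Misspecified Finite Model Set without Mixing: The Minimax Sample Complexity of Experiment Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to select, among $N$ candidate models that may all be wrong, the one that best predicts an unknown LTI system over $H$ steps of operation. With data recorded under the operating conditions, coming within a factor $1+\varepsilon$ of the best prediction error with probability $1-\delta$ takes order $H\varepsilon^{-2}\log(1/\delta)$ samples. We show that experiment design removes the factor $H$ at no extra input power. For systems with $n$ states and $n$ inputs and $\delta\le 1/(4N)$, the minimax sample complexity is of order $\min\{H,\kappa^2n,\kappa^2N\}\,\varepsilon^{-2}\log(1/\delta)$, up to explicit terms of lower order in $1/\varepsilon$. Here $\kappa$ is at most the optimal *closed-loop* $\mathcal H_\infty$ gain, and no stability assumption is made. We also give one experiment that serves all model sets and all operating regimes of bounded gain at once. For stabilizable non-explosive systems, a single trajectory of length sublinear in $H$ suffices. For explosive systems, forbidding restarts can make the sample complexity exponential in $H$.

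## 1. Introduction

When no model in a finite set is correct, the best one depends on how the system is operated, because model errors are weighted by the covariance of the state. A learner must therefore learn this covariance, which is slow if the system mixes slowly. Changing the experiment does not obviously help, since it also changes which model fits the data best.

A scalar example suggests that it helps nonetheless. Let $x(t+1)=ax(t)+u(t)+w(t)$ with $a=1-1/H$. Moving $a$ by $\varepsilon/H$ changes the state variance by a fraction of order $\varepsilon$. White noise produces states of size $\sqrt H$, so detecting this change takes $H/\varepsilon^2$ samples. A constant input of the same power produces states of size $H$, and after the transient $1/\varepsilon^2$ samples suffice. We show that this gain is available for every stabilizable system, even though the resonances are unknown and the noise acts in directions that the input does not reach directly.

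**Related Works:** Identification from a finite set containing the true system was studied by Chatzikiriakos and Iannelli (2024) and Muehlebach et al. (2025), and with input design by Chatzikiriakos et al. (2026). Our starting point is Chatzikiriakos and Iannelli (2026), who treat the misspecified case under white excitation. Their guarantee deteriorates as the system approaches instability. They ask whether this is avoidable, whether a dependence on the number of models is necessary, how the target behaves under distribution shift, and how experiments should be designed. We address all four questions.

Well-specified identification needs no mixing (Simchowitz et al., 2018). In misspecified regression, the worst-case sample complexity is multiplied by the mixing time (Nagaraj et al., 2020; see also Tsiamis et al., 2023), and the instance-wise bounds of Ziemann et al. (2023) assume mixing. These results concern passive data.

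The instance-wise guarantees for input design of Wagenmaker and Jamieson (2020), Wagenmaker et al. (2021) and Ito and Proutiere (2026) assume a stable system. Their burn-in times grow as the stability margin shrinks. Lee et al. (2024) treat episodic nonlinear systems with a burn-in polynomial in the horizon and in smoothness constants. The effect of the input on model bias is classical (Wahlberg and Ljung, 1986), as is the advice to identify a full model and then reduce it (Hjalmarsson, 2005). Hanna et al. (2017) observe that a policy may be best evaluated by running a different one. To our knowledge, no earlier work determines how much of the price of slow mixing input design can remove.

**Contribution:**

1. We determine the minimax sample complexity with and without experiment design (Theorem 10). Design replaces the factor $H$ by $\min\{H,\kappa^2n,\kappa^2N\}$. The upper bound holds for arbitrary spectra.
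2. We show that one greedy experiment identifies a near-optimal model for all model sets and all regimes of bounded gain (Theorem 8, Corollary 11).
3. Without restarts, we obtain a sample complexity sublinear in $H$ for stabilizable non-explosive systems, with the optimal exponent $2/3$ in the power-bounded case (Corollary 12). We prove an exponential lower bound for explosive systems (Proposition 13).

**Notation:** We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\rm nuc}$ for the operator, Frobenius and nuclear norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\rho(\cdot)$ for the spectral radius. Signals are stacked into vectors, and $\mathrm{Gr}(z)=\sum_tz(t)z(t)^\top$. A static matrix $E$ acts on signals sample by sample, so $EG$ means $(I\otimes E)G$. The letters $c,C$ denote positive universal constants that may change between lines. The symbol $\tilde O$ hides polylogarithmic factors, including those in $1/\delta$.

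## 2. Problem Setting

The unknown system $\theta_*=[A_*,B_*]$ evolves as
$$x(t+1)=\theta_*z(t)+w(t),\qquad z(t)=(x(t),u(t))\in\mathbb R^{n_z},\qquad x(0)=0,$$
where $n_z=n_x+n_u$ and the $w(t)$ are i.i.d. $\mathcal N(0,I)$. The learner is given $\mathcal S=\{\theta_1,\dots,\theta_N\}$, which need not contain $\theta_*$, and observes $T$ transitions.

**Assumption 1.** The inputs are chosen causally, possibly at random, and $\mathbb E\sum_{t<T}\|u(t)\|^2\le T$ under every system.

Other noise levels and power budgets reduce to this case by rescaling $x$ and $u$. An experiment *with restarts* may reset the state to zero. Otherwise it is a *single trajectory*. We separate the experiment from the conditions under which the model will be used.

**Definition 2.** A *regime* of horizon $H$ is an input law $u(t)=\sum_{s\le t}F_{ts}x(s)+S_t\xi$, $t<H$, started at $x(0)=0$, where $\xi$ is a standard Gaussian vector independent of $w$. With $\omega=(\xi,w)$, a system $\theta$ then produces $z=\Phi_\theta\omega$ for a matrix $\Phi_\theta$. The *gain* of the regime is the norm of the map $\omega\mapsto u$ under $\theta_*$. A regime is *white* if $u(t)=\Sigma_u^{1/2}\xi(t)$ with $\operatorname{tr}\Sigma_u\le1$. Its gain is then at most $1$.

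The prediction error of a model $\vartheta$ on the system $\theta$ in a given regime is
$$J_\theta(\vartheta)=\frac1H\sum_{t<H}\mathbb E_\theta\|x(t+1)-\vartheta z(t)\|^2=n_x+\frac1H\|(\theta-\vartheta)\Phi_\theta\|_{\mathrm F}^2 .$$
We abbreviate the subscript $\theta_*$ to $*$ and put $r_i=J_*(\theta_i)-n_x$. The KL divergence between the trajectory laws of $\theta_*$ and $\theta_i$ is $Hr_i/2$. For a white regime, the minimizers of $J_*$ over $\mathcal S$ are thus the estimation target of Chatzikiriakos and Iannelli (2026).

**Definition 3.** A model $\hat\theta\in\mathcal S$ is *$\varepsilon$-optimal* if $J_*(\hat\theta)\le(1+\varepsilon)\min_iJ_*(\theta_i)$. An algorithm is *$(\varepsilon,\delta)$-correct* on a class of pairs $(\theta_*,\mathcal S)$ if for each pair it returns an $\varepsilon$-optimal model with probability at least $1-\delta$. For a white regime, it is *passive* if it uses i.i.d. $\mathcal N(0,\Sigma_u)$ inputs.

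Throughout, $\varepsilon,\delta\in(0,1)$. If $\varepsilon$ is below the relative gap between the two smallest values of $J_*$ on $\mathcal S$, then $\varepsilon$-optimality is exact identification of the target.

## 3. Sample Complexity Under Experiment Design

We first introduce the quantity that replaces the mixing time. We then prove lower bounds, analyze two algorithms, and combine the results.

### 3.1 Disturbance gain

Over $h$ steps from the zero state, write the trajectory of $\theta$ as $z=G_\theta u+\Gamma_\theta w$.

**Definition 4.** The *disturbance gain* is
$$\kappa_h(\theta)=\max\Big\{1,\ \max_{\|w\|\le1}\min_u\|G_\theta u+\Gamma_\theta w\|\Big\}.$$

This is the gain achieved by a controller that knows the disturbance in advance (cf. Hassibi et al., 1999). For every $h$, it is at most the $\mathcal H_\infty$ norm from $w$ to $z$ under any stabilizing feedback. For example, the integrator $A=B=I$ never mixes, yet $u=-x$ gives $\kappa_h\le\sqrt2$. Our algorithms neither know nor apply such a feedback.

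**Proposition 5.** Let $\kappa=\kappa_h(\theta)$.

(a) There are matrices with $\|Z_\theta\|,\|Q_\theta\|\le\kappa$ and $\Gamma_\theta=Z_\theta-G_\theta Q_\theta$. Hence $\|E\Gamma_\theta\|\le\kappa(\|E\|+\|EG_\theta\|)$ for every static $E$.

(b) $G_{\theta'}-G_\theta=\Gamma_{\theta'}(\theta'-\theta)G_\theta$.

(c) If $\kappa\|\theta'-\theta\|\le1/2$, then $\kappa_h(\theta')\le2\kappa$.

*Proof.* (a) Let $Z_\theta w$ be the minimizing trajectory in Definition 4. It is the projection of $\Gamma_\theta w$ onto the orthogonal complement of the range of $G_\theta$, so it is linear in $w$. Let $Q_\theta w$ be its input component.

(b) The trajectory $z=G_\theta u$ is also the trajectory of $\theta'$ with input $u$ and disturbance $-(\theta'-\theta)z$.

(c) Likewise, $Z_\theta w'$ is a trajectory of $\theta'$ with disturbance $w=(I-(\theta'-\theta)Z_\theta)w'$. Every $w$ has this form with $\|w'\|\le2\|w\|$. ∎

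By part (a), a model error that no input can reveal cannot be amplified much by the noise either. The next statement is a small-gain argument of the kind used by Dean et al. (2020). Let $\iota e=(0,e)$ embed a disturbance into the $w$-component of $\omega$.

**Proposition 6.** Fix a regime, let $X=(\theta'-\theta)\Phi_\theta$, and suppose $\|X\|\le\varrho<1$. The trajectory of $\theta'$ driven by $\omega$ equals that of $\theta$ driven by $(I-\iota X)^{-1}\omega$. For every nonnegative quadratic form $f$ of $(z,x(H))$,
$$(1+\varrho)^{-2}\,\mathbb E_\theta f\le\mathbb E_{\theta'}f\le(1-\varrho)^{-2}\,\mathbb E_\theta f. \tag{1}$$
In particular, if $\|(\theta'-\theta_*)\Phi_*\|\le\varepsilon/6$, every minimizer of $J_{\theta'}$ over any $\mathcal S$ is $\varepsilon$-optimal.

*Proof.* The trajectory $z$ of $\theta'$ is that of $\theta$ driven by $\omega'=\omega+\iota(\theta'-\theta)z=\omega+\iota X\omega'$. Write $f=\|R\omega\|^2$ under $\theta$. The two expectations are $\|R\|_{\mathrm F}^2$ and $\|R(I-\iota X)^{-1}\|_{\mathrm F}^2$, which gives (1). Finally, $(1+\varrho)^2/(1-\varrho)^2\le1+\varepsilon$ for $\varrho=\varepsilon/6$. ∎

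### 3.2 Sample complexity lower bounds

**Theorem 7.** Let $n_x=n_u=n$, let $n,N,\kappa\ge2$, $H\ge4$, $\varepsilon\le c$ and $\delta\le1/8$, and take the white regime with $\Sigma_u=I/n$. Suppose an algorithm, possibly with restarts, is $(\varepsilon,\delta)$-correct for all sets of at most $N$ models and all systems with $\|A_*\|<1$, $\|B_*\|\le1$ and $\sup_h\kappa_h(\theta_*)\le\kappa$. Then:

(a) $T\ge c\min\{H,\kappa^2n,\kappa^2N\}\,\varepsilon^{-2}\log(1/\delta)$.

(b) If the algorithm is passive, $T\ge cH\varepsilon^{-2}\log(1/\delta)$.

(c) $T\ge c\min\{H/\varepsilon,\ (\kappa H/\varepsilon)^{2/3}\}$.

(d) If $N\ge e^{n^2}$, then $T\ge c\min\{H,\kappa^2n\}\,n\,\varepsilon^{-2}$.

*Proof.* *The instances.* Put $a=1-1/H$, $b=2/\kappa$, $\mu=2\sqrt n$ and $\lambda=C_0\varepsilon/H\le1/H$, with $C_0$ a large universal constant. For an orthogonal projector $P$, define the system $\theta^P=[aI-\lambda P,\,bI]$ and the model $\vartheta^P=[aI-\mu P,\,bI]$. The feedback $u=-Ax/b$ shows that $\kappa_h(\theta^P)^2\le1+b^{-2}\le\kappa^2$.

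Under $\theta^P$, the time-averaged state covariance in the regime is $s_0(I-P)+s_1P$, where $s_0=s(a)$, $s_1=s(a-\lambda)\ge3/4$ and
$$s(y)=\frac{1+b^2/n}{H}\sum_{k=0}^{H-2}(H-1-k)\,y^{2k}.$$
On $[1-2/H,1]$ we have $y^{2H}\ge2^{-8}$, so $s(y)\le H$ and $s'(y)\ge cH^2$. Thus $s_0/s_1\ge1+cC_0\varepsilon$. For $\theta_*=\theta^P$ and projectors $P,P'$ of rank $p$, expanding the square gives
$$J_*(\vartheta^{P'})=n+s_1p(\mu-\lambda)^2+\tfrac12\|P-P'\|_{\mathrm F}^2\big(\mu^2(s_0-s_1)+2\mu\lambda s_1\big).$$
Since $J_*(\vartheta^P)\le2s_1p\mu^2$,
$$\frac{J_*(\vartheta^{P'})}{J_*(\vartheta^P)}\ge1+\frac{\|P-P'\|_{\mathrm F}^2}{4p}\,cC_0\varepsilon .$$
Take $\mathcal S=\{\vartheta^P\}$, with $P$ ranging over a family whose members are $c\sqrt p$ apart in Frobenius norm. For $C_0$ large, $\vartheta^P$ is the only $\varepsilon$-optimal model under $\theta^P$.

*The available information.* Let $\tau=\min\{H,T\}$, and let $R$ be a projector of rank $k$ that commutes with the state matrix. Split the state into its responses $x^u$ and $x^w$ to the input and the noise, resetting both at each restart. Then
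$$\|x^u(t+1)\|\le a\|x^u(t)\|+b\|u(t)\|,\qquad \mathbb E\|Rx^w(t+1)\|^2\le a^2\,\mathbb E\|Rx^w(t)\|^2+k .$$
Young's convolution inequality and Assumption 1 give
$$\mathbb E\sum_{t<T}\|Rx(t)\|^2\le2b^2\tau^2T+2k\tau T. \tag{2}$$
By the chain rule (as in Jedra and Proutiere, 2019), the KL divergence between the laws of the data under $\theta^0$ and $\theta^P$, in either order, is $\frac{\lambda^2}2\mathbb E\sum_t\|Px(t)\|^2$. The expectation is under the first argument.

*Parts (a)–(c).* Let $k=\min\{n,N\}$ and use the rank-one projectors onto the first $k$ coordinates. Under $\theta^0$, at least $k-1\ge k/2$ of the models are each returned with probability at most $1/2$. By (2), one of them, say number $j$, has $\mathbb E\sum_tx_j(t)^2\le4b^2\tau^2T/k+4\tau T$. Under the $j$-th system, this model is returned with probability at least $1-\delta$. The data-processing inequality yields
$$\frac12\log\frac1{4\delta}\le C\,\frac{\varepsilon^2T}{H^2}\Big(\frac{\tau^2}{\kappa^2k}+\tau\Big).$$
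Using $\tau\le H$ gives (a), and using $\tau\le T$ gives (c). A passive algorithm has $\mathbb Ex_j(t)^2\le2H$, which in place of (2) gives (b).

*Part (d).* Use the $\lceil e^{p(n-p)}\rceil$ projectors of Proposition 14(c), where $p=\lfloor n/2\rfloor$. Fano's inequality with reference system $\theta^0$, together with (2) for $R=I$, gives
$$\tfrac78\,p(n-p)-\log2\le C\varepsilon^2T(\kappa^{-2}+n/H).$$
The left side is at least $cn^2$. ∎

### 3.3 Upper bound for a greedy experiment

The first algorithm does not use $\mathcal S$. It works in $2K$ blocks of length $h\ge2$, so $T=2Kh$. It either restarts before every block or never restarts.

> **Algorithm 1.**
> 1. For $K$ blocks, apply i.i.d. $\mathcal N(0,I/n_u)$ inputs. Let $V_0$ be the Gram matrix of all $z(t)$ so far and $\hat\theta_0$ the least squares estimate.
> 2. For $k=1,\dots,K$, let $q_k$ be a unit top right singular vector of $V_{k-1}^{-1/2}G_{\hat\theta_{k-1}}$. Apply $u=\sigma_k\sqrt h\,q_k$ for one block, where $\sigma_k$ is an independent uniform sign. Compute $V_k$ and $\hat\theta_k$ from all data so far.
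> 3. Return $\hat\theta_K$.

This is a certainty-equivalent version of the sequential design of Wynn (1970). A related exploration scheme appears in Mania et al. (2022), and the determinant argument below is standard (Abbasi-Yadkori et al., 2011). The key point is Step 4 of the proof: if the input planned on the estimate reveals little, then *no* input reveals much on the true system.

Put $M_T=(1+\|B_*\|)\max_{0\le t\le T}\|A_*^t\|$ and, with $C_1$ a large universal constant,
$$\Lambda=\begin{cases}n_z\log T&\text{with restarts,}\\ n_z\log(TM_T)&\text{without restarts,}\end{cases}\qquad\beta^2=\Lambda+\log\frac1\delta,\qquad\eta=C_1\beta\sqrt{\frac\Lambda T}. \tag{3}$$

**Theorem 8.** Let $\theta_*$ be any system with $\kappa_h(\theta_*)\le\kappa$. If $K\ge C\beta^2$ and $\kappa\eta\le1/12$, then with probability at least $1-\delta$ the error $\Delta=\theta_*-\hat\theta_K$ satisfies
$$\|\Delta\|\le\eta,\qquad\|\Delta G_*\|\le\eta,\qquad\|\Delta\Gamma_*\|\le2\kappa\eta .$$
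With restarts, also $\|\Delta[G_*,\Gamma_*]\|_{\mathrm F}^2\le n_xh\eta^2$.

*Proof.* We use at most five events, each of which fails with probability at most $\delta/5$.

*Step 1: the range of the Gram matrices.* Let $\Sigma_0=\mathbb E\,\mathrm{Gr}(z)$ for the first block. Then $\Sigma_0\succeq\frac h{2n_u}I$. Put $\underline V=K\Sigma_0/2$ with restarts and $\underline V=\frac T{16n_u}I$ without. In both cases $\underline V\succeq\frac{T}{16n_u}I$. We claim that
$$\underline V\preceq V_0\preceq V_K\preceq e^{C\Lambda/n_z}\,\underline V. \tag{4}$$

By Proposition 14(b), the whole experiment satisfies $\|u\|^2+\|w\|^2\le Cn_zT$. With restarts, every block and every vector $v$ satisfy
$$\|v^\top z\|^2\le\|v^\top[G_*,\Gamma_*]\|_{\mathrm F}^2\,\|(u,w)\|^2\le n_u\,v^\top\Sigma_0v\,\|(u,w)\|^2 .$$
Without restarts, Young's inequality gives $\|x\|\le TM_T\|(u,w)\|$. Since $n_z\le T$, the upper bound in (4) follows in both cases.

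With restarts, the lower bound follows from Proposition 14(b). Without restarts, let $\mu(t)=(\theta_*z(t-1),0)$ and $\nu(t)=(w(t-1),\sqrt{n_u}\,u(t))$ for $1\le t<T/2$. Then $(x(t),\sqrt{n_u}\,u(t))=\mu(t)+\nu(t)$, the $\nu(t)$ are i.i.d. standard Gaussian, and $\mu(t)$ is predictable.

Let $U=I+\mathrm{Gr}(\mu)$. The bounds on $\|x\|$ and $\|w\|$ give $\log\det U\le C\Lambda$. By Proposition 14(a,b), $\|U^{-1/2}\sum_t\mu(t)\nu(t)^\top\|\le C\beta$ and $\mathrm{Gr}(\nu)\succeq TI/8$. For unit $v$, therefore,
$$v^\top\mathrm{Gr}(\mu+\nu)\,v\ge v^\top Uv-1-C\beta\sqrt{v^\top Uv}+\frac T8\ge\frac T8-C\beta^2\ge\frac T{16}.$$
This proves (4).

*Step 2: least squares.* By (4) and Proposition 14(a) with regularizer $\underline V$,
$$\|(\hat\theta_k-\theta_*)V_k^{1/2}\|\le\bar\beta:=C\beta\qquad(0\le k\le K). \tag{5}$$

*Step 3: some planned input reveals little.* The $k$-th designed block is $z_k=f_k+\sigma_k\sqrt h\,G_*q_k$. Here $f_k$ is the response to the initial state and the noise, and $\sigma_k$ is independent of $f_k$ and the past. For at least one of the two signs,
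$$\|V_{k-1}^{-1/2}z_k\|^2\ge h\,\|V_{k-1}^{-1/2}G_*q_k\|^2 .$$
By Azuma's inequality, this holds for at least $K/4$ indices, except with probability $e^{-K/8}$. On the other hand,
$$\sum_{k=1}^K\log\big(1+\|V_{k-1}^{-1/2}z_k\|^2\big)\le\log\frac{\det V_K}{\det V_0}\le C\Lambda .$$
Since $K\ge C\Lambda$, some $k$ has $h\|V_{k-1}^{-1/2}G_*q_k\|^2\le C\Lambda/K$.

Fix this $k$ and write $V=V_{k-1}$ and $\hat\theta=\hat\theta_{k-1}$. Both $a=\|V^{-1/2}G_*q_k\|$ and $b=\|V^{-1/2}\|$ are at most $C\sqrt{\Lambda/T}$. For $C_1$ large, $\bar\beta a$ and $\bar\beta b$ are at most $\eta/3$, which is less than $1/(8\kappa)$.

*Step 4: no input reveals much.* Let $\hat\gamma=\|V^{-1/2}G_{\hat\theta}\|=\|V^{-1/2}G_{\hat\theta}q_k\|$ and $\gamma=\|V^{-1/2}G_*\|$. Since $\|\hat\theta-\theta_*\|\le\bar\beta b$, Proposition 5(c) gives $\kappa_h(\hat\theta)\le2\kappa$. By Proposition 5(a,b) and (5),
$$\hat\gamma\le a+\|V^{-1/2}\Gamma_{\hat\theta}\|\,\|(\hat\theta-\theta_*)G_*q_k\|\le a+2\kappa(b+\hat\gamma)\bar\beta a\le\tfrac54a+\tfrac14\hat\gamma .$$
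So $\hat\gamma\le5a/3$. Exchanging the roles of the two systems,
$$\gamma\le\hat\gamma+\|V^{-1/2}\Gamma_*\|\,\|(\hat\theta-\theta_*)G_{\hat\theta}\|\le\hat\gamma+\kappa(b+\gamma)\bar\beta\hat\gamma\le\tfrac98\hat\gamma+\tfrac5{24}\gamma .$$
So $\gamma\le3a$.

Because $V_K\succeq V$, inequality (5) now gives $\|\Delta\|\le\bar\beta b\le\eta$ and $\|\Delta G_*\|\le\bar\beta\gamma\le\eta$. Proposition 5(a) bounds $\|\Delta\Gamma_*\|$. With restarts, (4) and (5) also give
$$\|\Delta[G_*,\Gamma_*]\|_{\mathrm F}^2\le n_u\operatorname{tr}(\Delta\Sigma_0\Delta^\top)\le2n_un_x\bar\beta^2/K\le n_xh\eta^2.\qquad∎$$

### 3.4 Upper bound for an experiment tailored to the model set

Only the $N$ numbers $r_i$ matter. We estimate them by a one-step correction of a pilot estimate $\tilde\theta$ (see van der Vaart, 1998), and we design inputs that measure the corrections. Fix a white regime with $H\ge2$ and put $S=I_H\otimes\Sigma_u^{1/2}$. Marking the matrices of $\tilde\theta$ with a tilde, Proposition 5(a) gives
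$$\tilde\Phi=[\tilde GS,\tilde\Gamma]=\tilde G[S,-\tilde Q]+[0,\tilde Z].$$
For each model let
$$Y_i=(\tilde\theta-\theta_i)\tilde\Phi,\qquad\tilde r_i=\|Y_i\|_{\mathrm F}^2/H,\qquad P_i=\iota^\top Y_i^\top Y_i .$$
Define $D_i=[D_i^A,D_i^B]$ by $\langle D_i,E\rangle=\langle P_i,E[0,\tilde Z]\rangle$ for all $E=[E_A,E_B]\in\mathbb R^{n_x\times n_z}$. With $\Xi$ the $H\times H$ lower shift matrix, put
$$U_i=Y_i+\tfrac1{H-1}[0,\ \Xi\otimes D_i^A],\qquad W_i=P_i[S,-\tilde Q]^\top+\tfrac1HI_H\otimes D_i^B .$$
The diagonal blocks of $E\tilde G$ equal $E_B$, and the first subdiagonal blocks of $E\tilde\Gamma$ equal $E_A$. Hence, for all $E$,
$$\langle Y_i+P_i,E\tilde\Phi\rangle=\langle U_i,E\tilde\Phi\rangle+\langle W_i,E\tilde G\rangle. \tag{6}$$
The first term on the right will be measured with white noise and the second with designed inputs.

Let $m=\min\{N,n_z\}$. For $K\ge2n_z^2$, Proposition 15 provides vectors $q_k$ with $\|q_k\|\le1$ and vectors $y_{ik}$ such that, for all $i$ and $E$,
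$$\langle W_i,E\tilde G\rangle=\frac1K\sum_{k=1}^K\langle y_{ik},E\tilde Gq_k\rangle,\qquad\frac1K\sum_{k=1}^K\|y_{ik}\|^2\le2m\|W_i\|_{\rm nuc}^2. \tag{7}$$

> **Algorithm 2** (with restarts, blocks of length $H$, and $T=4KH$).
> 1. Obtain $\tilde\theta$ from Algorithm 1 with $h=H$.
> 2. Run $K$ blocks with $u=S\xi_k$ for independent standard Gaussian $\xi_k$. Let $e_k$ be the stacked residuals $x(t+1)-\tilde\theta z(t)$.
> 3. Run $K$ blocks with $u=\sqrt H\,q_k$ from (7). Let $e_k'$ be the residuals.
> 4. Return a model that minimizes $\hat r_i=\tilde r_i+\frac2H(\hat a_i+\hat b_i)$, where
> $$\hat a_i=\frac1K\sum_k\langle e_k,U_i(\xi_k,e_k)\rangle,\qquad\hat b_i=\frac1{K\sqrt H}\sum_k\langle y_{ik},e_k'\rangle .$$

**Theorem 9.** Let $\theta_*$ be any system with $\kappa_H(\theta_*)\le\kappa$, and put $L=\log(2N/\delta)$. Let $\beta$ and $\eta$ be given by (3) for the pilot run, with failure probability $\delta/(2N)$. If $K\ge C(n_z^2+\beta^2)$ and $\kappa\eta\le1/12$, then with probability at least $1-\delta$, for all $i$,
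$$|\hat r_i-r_i|\le C\Big(\sqrt{r_i}+\kappa\sqrt{\min\{N,n_z\}}\;r_i\Big)\sqrt{\frac LT}+C\sqrt{n_z}\,\kappa^2\eta^2\,(n_x+r_i). \tag{8}$$

*Proof.* Condition on a pilot run for which the conclusion of Theorem 8 holds. Put $\Delta=\theta_*-\tilde\theta$ and $X=\Delta\tilde\Phi$. We have $\|\Delta\Phi_*\|\le3\kappa\eta\le1/4$, and $\tilde\Phi=\Phi_*(I+\iota\Delta\Phi_*)^{-1}$ by Proposition 6. Therefore
$$\|X\|\le4\kappa\eta\le\tfrac13,\qquad\|X\|_{\mathrm F}\le2\eta\sqrt{n_xH}.$$
Proposition 5(c) gives $\|\tilde Z\|,\|\tilde Q\|\le2\kappa$. Since $\|P_i\|_{\rm nuc}\le H\tilde r_i$, duality gives $\|D_i\|_{\rm nuc}\le2\kappa H\tilde r_i$. Consequently
$$\|U_i\|_{\mathrm F}\le\sqrt H\big(\sqrt{\tilde r_i}+3\kappa\tilde r_i\big),\qquad\|W_i\|_{\rm nuc}\le5\kappa H\tilde r_i. \tag{9}$$
Write $\mathcal R_i=\sqrt{n_z}\,\kappa^2\eta^2H(n_x+\tilde r_i)$.

*Linearization.* With $F_i=X+Y_i\iota X$, Proposition 6 gives
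$$(\theta_*-\theta_i)\Phi_*=(Y_i+X)(I-\iota X)^{-1}=Y_i+F_i(I-\iota X)^{-1}. \tag{10}$$
Here $\|F_i\|_{\mathrm F}\le C\kappa\eta\sqrt{H(n_x+\tilde r_i)}$ and $\langle Y_i,F_i\rangle=\langle Y_i+P_i,X\rangle$. Taking squared Frobenius norms and using (6),
$$\big|Hr_i-H\tilde r_i-2\langle U_i,X\rangle-2\langle W_i,\Delta\tilde G\rangle\big|\le C\|X\|\|Y_i\|_{\mathrm F}\|F_i\|_{\mathrm F}+C\|F_i\|_{\mathrm F}^2\le C\mathcal R_i .$$

*White blocks.* In each such block, $(\xi,e)=(I-\iota X)^{-1}\omega$ and $e=w+X(\xi,e)$. The covariance $\Omega$ of $(\xi,e)$ satisfies $\|\Omega-I\|\le C\|X\|$. Sample $t$ of $U_i(\xi,e)$ is
$$(\tilde\theta-\theta_i)z(t)+D_i^Ae(t-1)/(H-1),\qquad e(-1)=0,$$
which is independent of $w(t)$. Hence $\mathbb E\hat a_i=\langle U_i,X\Omega\rangle$, and
$$|\mathbb E\hat a_i-\langle U_i,X\rangle|\le C\|X\|\|X\|_{\mathrm F}\|U_i\|_{\mathrm F}\le C\mathcal R_i .$$
Each summand of $\hat a_i$ is a quadratic form in $\omega$ with Frobenius norm at most $C\|U_i\|_{\mathrm F}$. By Proposition 14(b) and $K\ge L$, we have $|\hat a_i-\mathbb E\hat a_i|\le C\|U_i\|_{\mathrm F}\sqrt{L/K}$, except with probability $\delta/(4N)$.

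*Designed blocks.* Here $e_k'=\sqrt H\,\Delta G_*q_k+(I+\Delta\Gamma_*)w_k$. By (7), $\hat b_i$ is Gaussian with variance at most $Cm\|W_i\|_{\rm nuc}^2/T$. So $|\hat b_i-\mathbb E\hat b_i|\le C\|W_i\|_{\rm nuc}\sqrt{mL/T}$, except with probability $\delta/(4N)$.

By Proposition 5(b), $\|\Delta G_*-\Delta\tilde G\|\le\|\Delta\tilde\Gamma\|\|\Delta G_*\|\le4\kappa\eta^2$. Thus (7) and the Cauchy–Schwarz inequality give
$$|\mathbb E\hat b_i-\langle W_i,\Delta\tilde G\rangle|\le C\sqrt m\,\|W_i\|_{\rm nuc}\,\kappa\eta^2\le C\mathcal R_i .$$

Adding these bounds, inserting (9) and dividing by $H$ proves (8) with $\tilde r_i$ in place of $r_i$ on the right side. By (10), $\sqrt{\tilde r_i}\le2\sqrt{r_i}+2\eta\sqrt{n_x}$. Since $L/T\le\eta^2\le1$, the extra terms from this substitution are absorbed by the last term of (8). ∎

### 3.5 Minimax sample complexity

Let $n_x=n_u=n$ and take the white regime with $\Sigma_u=I/n$. Consider all systems with $\kappa_H(\theta_*)\le\kappa$, stable or not, and all sets of at most $N$ models. Let $T_{\rm act}$ be the least $T$ for which some algorithm with restarts is $(\varepsilon,\delta)$-correct on this class. Let $T_{\rm pas}$ be the same quantity for passive algorithms.

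**Theorem 10.** Let $n,N,\kappa\ge2$, $H\ge4$, $\varepsilon\le c$ and $\delta\le1/(4N)$. Put $\Pi=\min\{H,\kappa^2n,\kappa^2N\}$. Then
$$c\,H\,\frac{\log(1/\delta)}{\varepsilon^2}\le T_{\rm pas}\le C\,H\,\frac{\log(1/\delta)}{\varepsilon^2}$$
and
$$c\,\Pi\,\frac{\log(1/\delta)}{\varepsilon^2}\le T_{\rm act}\le C\,\Pi\,\frac{\log(1/\delta)}{\varepsilon^2}+C\Big(n^2H+\frac{\kappa^2n^{5/2}}{\varepsilon}\Big)\log^2\frac{nH\kappa}{\varepsilon\delta}.$$

*Proof.* The lower bounds are Theorem 7(a,b). For the upper bounds it suffices to estimate every $J_*(\theta_i)$ with relative error $\varepsilon/3$. Note that $L=\log(2N/\delta)\le2\log(1/\delta)$.

On one passive block of length $H$, the empirical prediction error of $\theta_i$ is a nonnegative Gaussian quadratic form with mean $J_*(\theta_i)$. Its Frobenius norm is at most its mean. By Proposition 14(b), averaging over $CL/\varepsilon^2$ blocks suffices. This bounds $T_{\rm pas}$, and it bounds $T_{\rm act}$ when $\Pi=H$.

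Otherwise use Algorithm 2. Since $\sqrt{r_i}\le n_x+r_i=J_*(\theta_i)$, Theorem 9 gives the required accuracy once
$$T\ge C\kappa^2\min\{N,n\}L/\varepsilon^2,\qquad T\ge C(n^2+\beta^2)H,\qquad T\ge C\sqrt n\,\kappa^2\beta^2\Lambda/\varepsilon .$$
As $\Lambda\le2n\log T$ and $\beta^2=\Lambda+L$, the stated budget meets all three conditions. ∎

## 4. Discussion of the Results

### 4.1 The roles of stability and of the number of models

The systems in Theorem 7 have time constant of order $H$. By part (b), no estimator can avoid the dependence on stability with passive data. With designed inputs, the horizon enters only additively. The leading term then measures how hard the system is to control. The dependence on the number of models is also necessary, and it is *linear* in $N$ until $N$ reaches $\min\{n,H/\kappa^2\}$.

For exact identification, put $c_i=1-\min_jr_j/r_i$ for each suboptimal model. This plays the role of the distinguishability coefficient of Chatzikiriakos and Iannelli (2026). On the event of Theorem 9, Algorithm 2 returns an element of the target if the right side of (8) is below $c_ir_i/2$ for every suboptimal $i$. For the leading term of (8), this amounts to
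$$T\ge C\log\frac{2N}\delta\ \max_i\frac1{c_i^2}\Big(\frac1{r_i}+\kappa^2\min\{N,n_z\}\Big).$$

### 4.2 One experiment for all regimes

The target moves when the operating conditions change. It can be recomputed without new data.

**Corollary 11.** Let $H\ge2$, $\kappa_H(\theta_*)\le\kappa$ and $g\ge0$. Algorithm 1 with restarts, $h=H$ and
$$T=\tilde O\big(n_zH+n_z^2(\kappa+g)^2/\varepsilon^2\big)$$
has the following property with probability at least $1-\delta$. For every regime of horizon $H$ and gain at most $g$, and for every $\mathcal S$, each minimizer of $J_{\hat\theta_K}$ over $\mathcal S$ is $\varepsilon$-optimal.

*Proof.* In any regime $z=G_*u+\Gamma_*w$, so Theorem 8 gives $\|\Delta\Phi_*\|\le(g+2\kappa)\eta$. Choose $K\ge C\beta^2$ so that this is at most $\varepsilon/6$, and apply Proposition 6. ∎

This includes colored excitation and closed-loop operation. By (1), it also covers weighted prediction errors and all nonnegative quadratic costs. For $n_x=n_u=n$ and $H\ge\kappa^2n$, Theorem 7(d) shows that the term $n^2\kappa^2/\varepsilon^2$ is necessary.

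### 4.3 Single trajectories

**Corollary 12.** Fix a white regime and let $\sup_h\kappa_h(\theta_*)\le\kappa$. Suppose that, for a known $M$, one of the following holds:

(i) $\sup_TM_T\le M$, in which case put $p=1$;

(ii) $\rho(A_*)\le1$ and $\|\theta_*\|\le M$, in which case put $p=n_x$.

Then Algorithm 1 without restarts, followed by minimization of $J_{\hat\theta_K}$, is $(\varepsilon,\delta)$-correct for all $\mathcal S$ with
$$T=\tilde O\Big(\frac{\kappa^2}{\varepsilon^2}+\Big(\frac{\kappa H^p}\varepsilon\Big)^{\frac2{2p+1}}\Big).$$
Here the constant and the power of the logarithm may depend on $n_z$ and $M$.

*Proof.* In both cases $M_T$ is bounded by a known polynomial in $T$ (Proposition 16). We can therefore choose $K=\tilde O(1)$ with $K\ge C\beta^2$, and $h=T/(2K)$. Theorem 8 gives $\|\Delta\Phi_*\|\le3\kappa\eta=\tilde O(\kappa/\sqrt T)$ at horizon $h$. Proposition 16 then gives
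$$\|\Delta\Phi_*\|=\tilde O\big((1+H/T)^p\,\kappa/\sqrt T\big)$$
at horizon $H$. This is at most $\varepsilon/6$ for the stated $T$, and Proposition 6 applies. ∎

In case (i), for fixed $n_x=n_u\ge2$, $M\ge2$ and $H\ge\kappa^2$, Theorem 7(a,c) shows that both terms are optimal up to logarithms.

The single-trajectory setting of Chatzikiriakos and Iannelli (2026) has $T=H$. There, Theorem 7(b) shows that passive algorithms cannot guarantee an accuracy below a universal constant, however large $T$ is. A designed trajectory of the same length and power attains $\varepsilon=\tilde O(\kappa/\sqrt T)$.

The restriction to non-explosive systems cannot be dropped. The obstruction is a repeated unstable eigenvalue, which is also what makes least squares inconsistent in Sarkar and Rakhlin (2019).

**Proposition 13.** There are universal constants $\varepsilon_0,\delta_0,\kappa_0>0$ with the following property. Let $n_x=3$, $n_u=2$, $\Sigma_u=I/2$ and $H\ge4$. Any single-trajectory algorithm that is $(\varepsilon_0,\delta_0)$-correct for all pairs of models and all systems with $\sup_h\kappa_h\le\kappa_0$ has $T\ge c\,4^H/H$.

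*Proof.* Write $x=(\zeta,y)\in\mathbb R^2\times\mathbb R$. For $v\in\mathbb R^2$, consider
$$\zeta(t+1)=2\zeta(t)+u(t)+w'(t),\qquad y(t+1)=\lambda v^\top\zeta(t)+w''(t).$$
In the regime, $\zeta(t)$ has covariance $\frac12(4^t-1)I$. Choose $\lambda$ so that $\lambda^2\sum_{t\le H-2}\frac12(4^t-1)=H$. Then $\lambda^2\le CH4^{-H}$. The feedback $u=-2\zeta$ shows that $\kappa_h\le\kappa_0$ for $\|v\|\le3$.

Obtain $\theta_1$ and $\theta_2$ from the system with $v=0$ by adding $y(t)$ and $2u_1(t)$, respectively, to the first state equation. Then
$$J_*(\theta_1)-J_*(\theta_2)=\|v\|^2-1-1/H,$$
and both errors are at most $C$ for $\|v\|\le3$. For small $\varepsilon_0$, the algorithm must return $\theta_1$ if $\|v\|\le1/2$ and $\theta_2$ if $2\le\|v\|\le3$.

Draw $v\sim\mathcal N(0,I)$. The posterior is Gaussian with precision $I+\lambda^2\mathrm{Gr}(\zeta)$. For a unit vector $\psi\perp\zeta(T)$, running the recursion backwards gives
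$$\psi^\top\zeta(t)=-\sum_{s=t}^{T-1}2^{t-s-1}\psi^\top(u(s)+w'(s)).$$
Hence $\lambda_{\min}(\mathrm{Gr}(\zeta))\le\|u+w'\|^2$, which has mean at most $3T$.

Let $(v_1,v_2)$ be the coordinates of $v$ in an eigenbasis of the posterior covariance, with $v_2$ having the larger variance. Put $p_0=\mathbb P[\|v\|\le1/4]$ and suppose that $3T\lambda^2\le p_0/3$. The posterior mean has second moment at most $2$. By two applications of Markov's inequality, with probability at least $p_0/3$ we have $|v_1|\le1/4$, a posterior mean of norm at most $C$, and a posterior variance of $v_2$ in $[1/2,1]$.

On this event, given the data and $v_1$, each of $\{|v_2|\le1/4\}$ and $\{2\le v_2\le5/2\}$ has probability at least $c$. The output is wrong on one of them. So some $v$ with $\|v\|\le3$ has failure probability at least $cp_0/3$. For $\delta_0$ below this value, correctness forces $3T\lambda^2>p_0/3$. ∎

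## 5. Conclusion

For linear systems, the price of slow mixing under misspecification is unavoidable with passive data. Experiment design replaces it by a closed-loop gain. The leading term of the minimax sample complexity is determined up to universal constants, without assumptions on the spectrum.

We have not shown that the lower-order terms in Theorem 10, or the exponent in Corollary 12(ii), are optimal. The results assume a linear true system, full state observation and Gaussian noise. They constrain only the average input power, and the designed inputs deliberately produce large states. How much of the gain survives under state constraints remains open.

## Appendix A. Supplementary Results

**Proposition 14 (known results).**

(a) Let $\nu(t)\in\mathbb R^k$ be standard Gaussian given the past, let $\mu(t)$ be predictable, and let $\underline V\succ0$ be deterministic. With probability at least $1-\delta$, for all $t$ and with $V=\sum_{s\le t}\mu(s)\mu(s)^\top$,
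$$\Big\|(\underline V+V)^{-1/2}\sum_{s\le t}\mu(s)\nu(s)^\top\Big\|^2\le C\Big(k+\log\det(I+\underline V^{-1}V)+\log\frac1\delta\Big).$$

(b) For independent standard Gaussian $\omega_1,\dots,\omega_K$ and a square matrix $R$, with probability at least $1-2e^{-s}$,
$$\Big|\frac1K\sum_k\omega_k^\top R\,\omega_k-\operatorname{tr}R\Big|\le C\|R\|_{\mathrm F}\Big(\sqrt{\frac sK}+\frac sK\Big).$$
Consequently, let $z_1,\dots,z_K$ be i.i.d. centered Gaussian signals with values in $\mathbb R^{n_z}$ and $\mathbb E\,\mathrm{Gr}(z_1)=\Sigma\succ0$. If $K\ge C(n_z+\log(1/\delta))$, then $\sum_k\mathrm{Gr}(z_k)\succeq K\Sigma/2$ with probability at least $1-\delta$.

(c) For $n\ge2$ and $p=\lfloor n/2\rfloor$, there are at least $e^{p(n-p)}$ orthogonal projectors of rank $p$ on $\mathbb R^n$ with pairwise Frobenius distance at least $c\sqrt p$.

Part (a) is Theorem 1 of Abbasi-Yadkori et al. (2011), applied on a $1/2$-net of the unit sphere of $\mathbb R^k$. Part (b) is the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1). Its consequence follows by applying it to $\|v^\top\Sigma^{-1/2}z_k\|^2$, for which $\|R\|_{\mathrm F}\le\operatorname{tr}R=1$, with $v$ in a $1/4$-net. Part (c) follows from Szarek's entropy estimate for the Grassmann manifold (see Pajor, 1999).

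The next proof combines the classical design arguments of Elfving (1952) and Kiefer and Wolfowitz (1960).

**Proposition 15.** For any $\tilde G$ and $W_1,\dots,W_N$, and any $K\ge2n_z^2$, there are $q_k$ with $\|q_k\|\le1$ and $y_{ik}$ that satisfy (7).

*Proof.* Let $\mathcal M$ be the convex hull of $\{\mathrm{Gr}(\tilde Gq):\|q\|\le1\}$, which is compact. We first find $\Sigma\in\mathcal M$ with
$$\langle W_i,E\tilde G\rangle^2\le m\|W_i\|_{\rm nuc}^2\operatorname{tr}(E\Sigma E^\top)\qquad\text{for all }i,E. \tag{11}$$

Suppose $m=N$. Write a singular value decomposition as $W_i=\|W_i\|_{\rm nuc}\sum_j\pi_ja_jb_j^\top$, with unit vectors $a_j,b_j$ and a probability vector $\pi$. By Jensen's inequality,
$$\langle W_i,E\tilde G\rangle^2\le\|W_i\|_{\rm nuc}^2\operatorname{tr}(E\Sigma_iE^\top),\qquad\Sigma_i=\sum_j\pi_j\mathrm{Gr}(\tilde Gb_j).$$
Take $\Sigma=\frac1N\sum_i\Sigma_i$.

Suppose $m=n_z$. Restrict to the span of the ranges of the matrices in $\mathcal M$, and let $\Sigma$ maximize the determinant there. First-order optimality gives $\operatorname{tr}(\Sigma^\dagger\Sigma')\le n_z$ for all $\Sigma'\in\mathcal M$, and hence $\Sigma'\preceq n_z\Sigma$. Thus $\|E\tilde G\|^2\le n_z\operatorname{tr}(E\Sigma E^\top)$, which implies (11).

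By Carathéodory's theorem, $\Sigma$ is a mixture of at most $n_z(n_z+1)/2+1\le n_z^2$ matrices $\mathrm{Gr}(\tilde Gq)$. Repeat an input of weight $\pi$ exactly $\lceil K\pi/2\rceil$ times, and pad the list to length $K$ with zeros. Then
$$\operatorname{tr}(E\Sigma E^\top)\le\frac2K\sum_k\|E\tilde Gq_k\|^2 .$$
By (11), the map $(E\tilde Gq_k)_k\mapsto\langle W_i,E\tilde G\rangle$ is a well-defined linear functional. Its norm is at most $\sqrt{2m}\,\|W_i\|_{\rm nuc}$ for the inner product $\frac1K\sum_k\langle\cdot,\cdot\rangle$. Take $(y_{ik})_k$ to be its Riesz representer. ∎

**Proposition 16.** Fix a white input law and a static matrix $E=[E_A,E_B]$. Let $\mathcal T_h$ be $E\Phi_*$ at horizon $h$. For $h\ge n_x+1$, put $\ell=\lfloor h/(n_x+1)\rfloor$ and $s=\lceil H/\ell\rceil$.

(i) If $\sup_TM_T\le M$, then $\|\mathcal T_H\|\le sM^2\|\mathcal T_h\|$.

(ii) If $\rho(A_*)\le1$, then $\|\mathcal T_H\|\le(2s)^{n_x}\|\mathcal T_h\|$ and $\|A_*^t\|\le(1+t(1+\|A_*\|))^{n_x-1}$.

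*Proof.* Cut time into $s$ segments of length $\ell$ and put $\Psi=A_*^\ell$. Let $\mathcal C$ map the values of $\omega$ on a segment to the state at its end, and let $\mathcal O$ stack $E_AA_*^t$ for $t<\ell$. After ordering its columns by time, $\mathcal T_{s\ell}$ is block lower triangular and Toeplitz. It has $\mathcal T_\ell$ on the diagonal and $\mathcal O\Psi^j\mathcal C$ on subdiagonal $j+1$. Hence
$$\|\mathcal T_H\|\le\|\mathcal T_\ell\|+\sum_{j=0}^{s-2}\|\mathcal O\Psi^j\mathcal C\|. \tag{12}$$
The block $\mathcal T_\ell$ and the blocks with $j<n_x$ are submatrices of $\mathcal T_h$.

(i) For any $v$, the disturbance $w(t)=A_*^{t+1}v/\ell$, $t<\ell$, has norm at most $M\|v\|/\sqrt\ell$ and steers the state to $\Psi v$. The output on the next segment is $\mathcal O\Psi v$, so $\|\mathcal O\Psi\|\le M\|\mathcal T_h\|/\sqrt\ell$. Also $\|\Psi^{j-1}\mathcal C\|\le M\sqrt\ell$ for $j\ge1$. Every term in (12) is therefore at most $M^2\|\mathcal T_h\|$.

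(ii) Let $\lambda_1,\dots,\lambda_{n_x}$ be the eigenvalues of $\Psi$, which lie in the closed unit disc. Newton interpolation and the Cayley–Hamilton theorem give
$$\Psi^j=\sum_{i<n_x}c_{ji}\prod_{l=1}^i(\Psi-\lambda_lI).$$
The divided difference $c_{ji}$ is the sum of all monomials of degree $j-i$ in $\lambda_1,\dots,\lambda_{i+1}$, so $|c_{ji}|\le\binom ji\le j^i$. The product is a polynomial in $\Psi$ of degree less than $n_x$, and the absolute values of its coefficients sum to at most $2^i$. Therefore $\|\mathcal O\Psi^j\mathcal C\|\le(1+2j)^{n_x-1}\|\mathcal T_h\|$, and (12) gives the first claim. The same formula applied to $A_*$ gives the second. ∎
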